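# Conjugate priors on densities: classification and a smoothness barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Pólya tree is built from independent variables that remain independent under the posterior distribution. Castillo asked whether some other construction could keep this conjugacy while modelling densities of smoothness larger than one. We show that none can, without assuming any partition or tree structure. If each variable carries a bounded number of degrees of freedom, the posterior on $[0,1]^d$ cannot improve on the Lipschitz rate $n^{-1/(d+2)}$ by more than a logarithmic factor, in Kullback–Leibler or supremum loss, even over polynomial densities. For $d=1$ and priors with full support, this barrier holds at every positive Lipschitz density with at most one exception. We also show that such priors cannot have smooth draws, and we classify those with one-dimensional variables. Besides mass-splitting trees, the classification yields further conjugate priors, built on elliptic coordinates.

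## 1 Introduction

Pólya trees [11, 20], and more generally tail-free processes [12], are among the few priors on densities whose posterior distribution is explicit. The random density is a function of countably many independent variables, and the likelihood splits into one factor per variable. An infinite-dimensional update thus reduces to a sequence of separate low-dimensional ones.

Castillo [4] proved that suitably tuned Pólya tree posteriors converge at the minimax rate in the supremum norm over $\alpha$-Hölder densities, for $\alpha\le1$. In Section 2.4 of that paper he conjectured that Pólya trees are suboptimal when $\alpha>1$. He then asked whether a different cascade, perhaps related to smooth wavelets as Pólya trees are related to the Haar basis, could generate densities of arbitrary smoothness and still be conjugate.

Later work has gone in two directions. Adaptation over $\alpha\le 1$ was obtained with explicit posteriors, for spike-and-slab Pólya trees in [5] and for the optional Pólya trees of [28] in [6]. Higher regularities were reached by giving up the factorisation of the likelihood, with the ensembles of shifted trees of [23] or with log-density priors [21]. To our knowledge it has remained open whether giving it up is necessary. Lower bounds such as those of [3, 7] concern specific families of priors. Characterisations of conjugacy have been obtained within given classes, such as tail-free and neutral processes [10], normalised random measures [16] or projective limits [22]. On finite sample spaces, independence of parameters is related to cuts [1], hyper Markov laws [9] and characterisations of the Dirichlet law [13].

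Here we take posterior independence as the definition of conjugacy and impose no further structure. We prove the conjecture of [4] and answer its question in the negative, in every dimension. The answer does not reduce to a computation on the Haar basis, because there are conjugate schemes whose variables do not split mass between sets. We find all those with one-dimensional variables.

The obstruction common to all conjugate schemes is spectral. We show that conjugacy provides a sequence of projections that commute, up to operators of small rank, with multiplication by each likelihood factor. Fast posterior convergence at two densities then forces multiplication by their ratio to commute with these projections asymptotically, in trace norm. By the Kato–Rosenblum theorem [18, 24], the ratio must have a singular distribution, so it cannot be smooth. In higher dimensions the same role is played by a theorem of Voiculescu [26].

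### 1.1 Definition

Let $\mathcal D$ be the set of Lebesgue densities on $[0,1]^d$ that are positive almost everywhere, with the $L^1$ metric. Relations between functions or sets are understood up to null sets.

Let $\theta=(\theta_v)_{v\ge1}$ be independent random elements of standard Borel spaces, with law $\Pi=\bigotimes_v\Pi_v$. We call the indices $v$ *nodes*. Let $f_\theta\in\mathcal D$ be jointly measurable in $(\theta,x)$. We also write $\Pi$ for the law of $f_\theta$, and set
$$m(x)=E f_\theta(x),\qquad g_v(x)=g_v(\theta_v,x)=E[f_\theta(x)\mid\theta_v]/m(x).$$
Given $\theta$, the observations $X^{(n)}=(X_1,\dots,X_n)$ are i.i.d. with density $f_\theta$. The prior does not depend on $n$.

**Definition 1.** The prior is *conjugate* if, for almost every $x$, the variables $\theta_v$ are independent under $\Pi[\,\cdot\mid X_1=x]$. The *dimension* $D_v$ of node $v$ is the Hausdorff dimension of the support $K_v$ of the law of $g_v$ in $L^1(m)$.

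One has $D_v\le D$ if $g_v$ takes its values in an affine space of dimension $D$. The same holds if $\theta_v$ ranges over a bounded subset of $\mathbb R^D$ and $\theta_v\mapsto g_v$ is Lipschitz.

A Pólya tree with draws in $\mathcal D$ is conjugate with $D_v=1$, whatever its partitions and parameters. This remains true if the Beta laws are replaced by other nondegenerate laws, such as spike-and-slab mixtures. A tail-free prior on $\mathcal D$ with at most $b$ children per cell has $D_v\le b-1$.

### 1.2 Distances and singular maps

For a density $f$ and a function $g\ge0$ with $\int g\le1$, let $h(f,g)=\|\sqrt f-\sqrt g\|_2$ and $KL(f,g)=\int f\log(f/g)$. The negative part of the last integrand is integrable, and $KL\ge h^2$.

The prior has *full support* if it charges every $L^1$-ball centred at a density. This is necessary for $L^1$-consistency at all smooth positive densities. We write $\bar f_n$ for the posterior mean given $X^{(n)}$.

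A measurable map $u:[0,1]^d\to\mathbb R^q$ is *singular* if almost all its values lie in one Lebesgue null set of $\mathbb R^q$. The gradient of a real Lipschitz function vanishes almost everywhere on the preimage of a null set. Hence a real singular function that is Lipschitz on a ball is constant on that ball.

### 1.3 Outline

Section 2 contains the results on rates, on the regularity of draws and on classification, followed by a discussion. Theorem 1 is proved in Section 3. The other proofs are in Section 4.

## 2 Main results

### 2.1 Posterior convergence rates

For an integer $q\ge1$, set
$$\varepsilon_n=\varepsilon_{n,q}=n^{-\frac1{q+2}}(\log n)^{-2}.$$
We consider three senses in which a prior may achieve this rate at $f_0\in\mathcal D$. The last two are required for some constant $C$ and all large $n$.

- **(A)** $\ \liminf_n E^n_{f_0}\Pi[KL(f_0,f)\le\varepsilon_n^2\mid X^{(n)}]>0$.
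- **(B)** $\ \Pi[KL(f_0,f)\le\varepsilon_n^2]\ge e^{-Cn\varepsilon_n^2}$.
- **(C)** $\ \sum_{i=0}^{n-1}E^i_{f_0}KL(f_0,\bar f_i)\le Cn\varepsilon_n^2$.

Condition (A) is a weak form of posterior contraction. Condition (B) is implied by the prior mass condition of the general theory of rates [14]. Condition (C) bounds the cumulative risk of the Bayes estimator, as in [2].

**Theorem 1.** *Let $\Pi$ be a conjugate prior with full support and $\sup_vD_v<\infty$. Suppose that one of the conditions* (A), (B), (C) *holds at all of the densities $f_0,\dots,f_q\in\mathcal D$. Then the map $(f_1/f_0,\dots,f_q/f_0)$ is singular.*

The theorem involves only $q+1$ densities, and the prior may have been designed with these densities in mind. For smooth densities it has the following consequence.

**Corollary 1.** *Let $\Pi$ be any conjugate prior with $\sup_vD_v<\infty$. There is a strictly positive polynomial density $f_0$ such that*
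$$\liminf_nE^n_{f_0}\Pi[KL(f_0,f)\le\varepsilon_{n,d}^2\mid X^{(n)}]=0$$
*and, for every $r_n=o(\varepsilon_{n,d})$,*
$$\liminf_nE^n_{f_0}\Pi[\|f-f_0\|_\infty\le r_n\mid X^{(n)}]=0.$$
*If $\Pi$ has full support, both statements hold for every strictly positive density $1+\sum_ja_j(x_j-\frac12)$ with $a$ outside one affine hyperplane of $\mathbb R^d$. If moreover $d=1$, they hold for every strictly positive Lipschitz density, with at most one exception.*

In particular, no such prior attains the minimax rate $(\log n/n)^{\alpha/(2\alpha+d)}$ for any $\alpha>1$.

For $d=1$ the exponent $1/3$ is sharp: by Theorem 1 of [4], a Pólya tree attains the rate $(\log n/n)^{1/3}$ at all strictly positive Lipschitz densities. The single exception is also needed, since a tree prior may have an atom at its mean density.

### 2.2 Regularity of the draws

The next result requires no uniform bound on the dimensions.

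**Theorem 2.** *Let $\Pi$ be a conjugate prior with full support and $D_v<\infty$ for all $v$. For every open ball $O\subset[0,1]^d$,*
$$\Pi[f\text{ is Lipschitz and bounded away from $0$ on }O]<1.$$
*If each $g_v$ has an absolutely continuous law on the affine hull of $K_v$, then almost surely there is no ball on which $f$ is Lipschitz.*

### 2.3 Classification

Fix $m\in\mathcal D$. An *elliptic system* consists of:

1. a countable family $\mathcal A$ of sets of positive measure, any two of which are disjoint or nested;
2. for each $A\in\mathcal A$, a measurable function $\xi_A:A\to\mathbb R$ that is constant on each member of $\mathcal A$ strictly contained in $A$;
3. distinct pairs $(A_v,\lambda_v)\in\mathcal A\times\mathbb R$ such that $\lambda_v$ lies outside the essential range of $\xi_{A_v}$ and $\int_{A_v}m/(\xi_{A_v}-\lambda_v)=0$.

Let $J_v$ be the gap of that essential range which contains $\lambda_v$. It is a bounded open interval. For independent variables $t_v\in\bar J_v$ with $Et_v=\lambda_v$, consider the *elliptic tree*
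$$f(x)=m(x)\prod_{v:\,x\in A_v}\frac{\xi_{A_v}(x)-t_v}{\xi_{A_v}(x)-\lambda_v}.\tag{1}$$

**Theorem 3.**

(i) *Every conjugate prior with full support and $D_v=1$ for all $v$ is an elliptic tree, with $t_v$ a function of $\theta_v$.*

(ii) *Conversely,* (1) *defines a conjugate prior with $D_v\le1$ whenever $t_v\in J_v$ and*
$$\sum_vE|t_v-\lambda_v|\,/\operatorname{dist}(\lambda_v,\partial J_v)<\infty.\tag{2}$$

(iii) *Let $d=1$, $m=1$, $\mathcal A=\{[0,1]\}$ and $\xi(x)=9\sum_{l\ge1}x_l10^{-l}$, where $x_l$ are the binary digits of $x$. Each bounded gap $J_v$ of the essential range of $\xi$ contains exactly one admissible $\lambda_v$. If all gaps are used, $t_v\in J_v$ has support $\bar J_v$ and* (2) *holds, then the prior has full support.*

When $\xi_A$ takes two values, the corresponding node splits the mass of $A$ in two, as in a Pólya tree. When it takes values $z_1<\dots<z_k$ and all $k-1$ gaps are used, its level sets have conditional masses
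$$p_i=\prod_{j=1}^{k-1}(z_i-t_j)\Big/\prod_{l\ne i}(z_i-z_l).$$
The $t_j$ are then the classical elliptic coordinates of the point $(\sqrt{p_i})$ of the sphere. Part (i) is thus a statistical counterpart of the classification of separable coordinates on spheres by Kalnins and Miller [17], see also [25]. The correspondence between measures and interlacing sequences is studied in [19].

In example (iii) there is no splitting of mass: every nonconstant finite product of factors takes each of its values on a null set. Yet if the $t_v$ are rescaled Beta variables, their posterior densities are proportional to the prior ones times $\prod_i|\xi(X_i)-t|$. The posterior is a product of finite Beta mixtures.

### 2.4 Discussion

*Is the bound on the dimensions needed in Theorem 1?* It is. Allowing dependence between all splits of the same level already removes the obstruction, in line with the intuition given in [4].

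**Proposition 1.** *Let $d=1$ and $\alpha>1$. There is a conjugate prior with full support and finite-dimensional nodes that satisfies* (B), *with $\varepsilon_n$ replaced by $n^{-\alpha/(2\alpha+1)}\log n$, at every strictly positive $\alpha$-Hölder density.*

*What lies outside the results?* The word "conjugate" is also used in a wider sense, for families such as optional Pólya trees, whose posterior is computed by a recursion linking the nodes. These, and mixtures in general, need not satisfy Definition 1. Priors that change with $n$ are not covered either. The lower bounds hold along a subsequence of sample sizes, and we have not optimised the power of the logarithm.

*Other losses.* One has $KL(f_0,f)\lesssim h^2(f_0,f)(1+\log\|f_0/f\|_\infty)$, see [15, Appendix B]. Corollary 1 therefore also excludes Hellinger rates $n^{-\gamma}$ with $\gamma>1/(d+2)$, provided the posterior concentrates on densities bounded below by $\exp(-n^{o(1)})$. We make no claim for the Hellinger loss without such a bound.

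## 3 Proofs

### 3.1 Preliminaries and notation

The letters $S,T$ denote finite sets of nodes. Write $g_S=\prod_{v\in S}g_v$ and $D_S=\sum_{v\in S}D_v$, and let $K_S$ be the support of the law of $g_S$ in $L^1(m)$.

Given $X_1=x$, the posterior density of $\theta_S$ with respect to its prior is $E[f_\theta(x)\mid\theta_S]/m(x)$. Conjugacy therefore means that $E[f_\theta\mid\theta_S]=mg_S$ for all $S$. By martingale convergence and Scheffé's lemma, almost surely,
$$f_\theta=\lim_{N\to\infty}m\prod_{v\le N}g_v\qquad\text{a.e. and in }L^1.\tag{3}$$
Hence $f_\theta/g_S$ does not depend on $\theta_S$. By Bayes' formula, the nodes are independent given $X^{(n)}$, and the law of $\theta_v$ is proportional to $\prod_{i\le n}g_v(X_i)\,d\Pi_v$.

Theorem 1 rests on the two propositions below, proved in Sections 3.3 and 3.4. In both, $\Pi$ is conjugate, has full support, and all $D_v$ are finite. The first says that the factors have a linear structure and that every positive density can be factorised.

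**Proposition 2.**

(i) *The set $K_v$ is compact and convex, and contains $1$ in its relative interior. Its affine hull is $1+E_v$, where $E_v\subset L^\infty$ has dimension $D_v$. In $L^2(m)$, the spaces $E_v$ are orthogonal to each other and to the constants.*

(ii) *The set $K_S$ is convex, consists of all products $\prod_{v\in S}g_v$ with $g_v\in K_v$, and is contained in $V_S:=\mathbb R\oplus\bigoplus_{v\in S}E_v$. Moreover $E_vE_w\subset E_v+E_w$ for $v\neq w$.*

(iii) *There are maps $\pi_v:\mathcal D\to K_v$, continuous from $L^1$ to $L^\infty$, such that $\pi_vf>0$ a.e. and $\pi_vf_\theta=g_v$ almost surely. With $\pi_Sf=\prod_{v\in S}\pi_vf$, every $f\in\mathcal D$ satisfies*
$$\int f\,g/\pi_Sf\le1\quad\text{for all }g\in K_S,\tag{4}$$
$$m\,\pi_{S_k}f\to f\ \text{ in measure whenever }S_k\uparrow\mathbb N.\tag{5}$$

The second says that only singular maps can be approximated quickly using few nodes.

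**Proposition 3.** *Let $(S_k)$ be increasing and $u_k=(a_k^1/b_k,\dots,a_k^q/b_k)$, with $a_k^j,b_k\in V_{S_k}$ and $b_k>0$ a.e. Let $\tau_k>0$ satisfy*
$$\sum_k\tau_k(1+D_{S_{k+1}})^{1/q}<\infty.\tag{6}$$
*If $|u_{k+1}(x)-u_k(x)|=O(\tau_k)$ for almost every $x$, with a constant that may depend on $x$, then $\lim_ku_k$ is singular.*

### 3.2 Proof of Theorem 1

*Step 0. Splitting the divergence between the nodes.* For $f\in\mathcal D$ and $g\in K_v$, set
$$k_v(f,g)=\int f\log\frac{\pi_vf}{g}=KL(f,\,fg/\pi_vf).$$
By (4) this belongs to $[0,\infty]$, and for any elements $g_v\in K_v$,
$$\sum_{v\in S}k_v(f,g_v)=KL(f,fg_S/\pi_Sf)\ge\int f\Big(\sqrt{g_S/\pi_Sf}-1\Big)^2.\tag{7}$$
If $R\ge0$ and $\int R\,\pi_Sf\le1$, then
$$KL(f,g_SR)=KL(f,fg_S/\pi_Sf)+KL(f,R\,\pi_Sf)\ge\sum_{v\in S}k_v(f,g_v).$$
By (4) applied to $f_\theta$, one may take for $R$ the function $f_\theta/g_S$, or its posterior mean. Let $\bar g_{v,i}\in K_v$ be the posterior mean of $g_v$ given $X^{(i)}$. Using posterior independence and letting $S\uparrow\mathbb N$, we obtain
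$$KL(f,f_\theta)\ge\sum_vk_v(f,g_v),\qquad KL(f,\bar f_i)\ge\sum_vk_v(f,\bar g_{v,i}).\tag{8}$$

Fix $j\in\{1,\dots,q\}$, let $f_*=(f_0+f_j)/2$, and define
$$\Delta_v=\Delta_v^j=k_v(f_0,\pi_vf_*)+k_v(f_j,\pi_vf_*).$$
This measures how much $f_0$ and $f_j$ disagree at node $v$. Indeed, for all $g\in K_v$,
$$k_v(f_0,g)+k_v(f_j,g)=\Delta_v+2k_v(f_*,g)\ge\Delta_v.\tag{9}$$
Set $e_k=2^{-k/(q+2)}k^{-3/2}$. In Steps 1 and 2 we show that
$$\#\{v:\Delta_v>2^{-k}\}\lesssim2^ke_k^2.\tag{10}$$

*Step 1. Conditions* (A) *and* (B). Let $f\in\{f_0,f_j\}$ and write $k_v=k_v(f,g_v)$. These variables are independent under the prior. We claim that, for $n=2^k$ large,
$$\sum_v\Pi[k_v>1/n]\lesssim n\varepsilon_n^2.\tag{11}$$
This implies (10). Indeed, if $\Delta_v>2/n$, then (9) gives $\Pi[k_v(f_0,g_v)>1/n]+\Pi[k_v(f_j,g_v)>1/n]\ge1$.

Under (B), the claim follows from (8), since
$$e^{-(C+1)n\varepsilon_n^2}\le Ee^{-nKL(f,f_\theta)}\le\prod_vEe^{-nk_v}\le\exp\Big(-(1-e^{-1})\sum_v\Pi[k_v>1/n]\Big).$$

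Assume (A). The posterior is absolutely continuous with respect to the prior, so $\sum_vk_v<\infty$ with positive prior probability. By the second Borel–Cantelli lemma,
$$\sum_v\Pi[k_v>c]<\infty\quad\text{for every }c>0.\tag{12}$$
Let $B_v=\{1/n<k_v\le2/n\}$, $\beta_v=\Pi[B_v]$ and $\beta=\sum_v\beta_v<\infty$. Define
$$L_v=\prod_{i\le n}\frac{g_v}{\pi_vf}(X_i),\qquad Z_v=\int L_v\,d\Pi_v.$$
By (4), $E_f^nL_v\le1$, so $P_f^n[Z_v>M]\le1/M$ for any $M>0$. For $\theta_v\in B_v$,
$$E_f^n(\log L_v)^-=nk_v+E_f^n(\log L_v)^+\le3.$$
Jensen's and Markov's inequalities give $P_f^n[\int_{B_v}L_v\,d\Pi_v<\beta_ve^{-M}]\le3/M$. Thus
$$P_f^n\big[\Pi[B_v\mid X^{(n)}]<\beta_ve^{-M}/M\big]\le4/M.$$
Apply Markov's inequality to the sum of the $\beta_v$ over the nodes where this event occurs. With probability at least $1-8/M$,
$$\sum_v\Pi[B_v\mid X^{(n)}]\ge2b,\qquad b:=\frac{\beta e^{-M}}{4M}.$$
The events $B_v$ are independent under the posterior. When the last display holds, Chebyshev's inequality shows that at least $b$ of them occur with posterior probability at least $1-2/b$. In that case $KL(f,f_\theta)\ge b/n$ by (8). So if $b>n\varepsilon_n^2$,
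$$E_f^n\Pi[KL(f,f_\theta)\le\varepsilon_n^2\mid X^{(n)}]\le\frac8M+\frac2{n\varepsilon_n^2}.$$
For a large fixed $M$ and all large $n$, this is incompatible with (A). Hence $\beta\lesssim n\varepsilon_n^2$ for all large $n$. Summing this bound over $n=2^i$, $i_0<i\le k$, and using (12) with $c=2^{-i_0}$, we get (11).

*Step 2. Condition* (C). Let $s=3/n$, with $n$ large. For $i\in\{0,j\}$ put $\gamma_i=\pi_vf_i$ and
$$C_i=\Big\{g\in K_v:\int f_i\sqrt{g/\gamma_i}\ge1-s\Big\}.$$
These sets are nonempty and convex. They are also compact: by (4) the functions $\sqrt{g/\gamma_i}$ are bounded in $L^2(f_i)$, so the integral is continuous in $g$.

Suppose that $g\in C_0\cap C_j$, and let $g'=(1-2s)g+s\gamma_0+s\gamma_j$. Then $t=g'/\gamma_i$ satisfies $t\ge s$, $\int f_it\le1$ and $\int f_i\sqrt t\ge1-3s$. In particular $\int f_i(1-\sqrt t)^2\le6s$. Since
$$-\log t\le2(1-\sqrt t)+C\log(1/s)(1-\sqrt t)^2\qquad(t\ge s),$$
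we get $k_v(f_i,g')\lesssim s\log(1/s)$. By (9), $\Delta_v\le C_1(\log n)/n$ for a universal constant $C_1$.

Now let $\Delta_v>C_1(\log n)/n$. Then $C_0$ and $C_j$ are disjoint, so a hyperplane strictly separates them. Split $K_v$ accordingly into convex sets $H_0\supset C_0$ and $H_j\supset C_j$. One of these has prior mass at most $1/2$, say $H_0$.

Define $L_v,Z_v$ as in Step 1 with $f=f_0$, and write $Z_v=Z'+Z''$ for the integrals over $H_0$ and $H_j$. Then $E^n_{f_0}\sqrt{Z'}\le2^{-1/2}$. For $Z''$ we argue as in [27]. A new observation $X_i$ multiplies $Z''$ by $(\tilde g/\gamma_0)(X_i)$, where $\tilde g$ is the mean of $g_v$ under the current posterior conditioned on $H_j$. This mean lies in the closure of $H_j$, hence outside $C_0$. Therefore $E^n_{f_0}\sqrt{Z''}\le(1-s)^n\le e^{-3}$. Telescoping, and using Jensen's inequality,
$$\sum_{i<n}E^i_{f_0}k_v(f_0,\bar g_{v,i})=-E^n_{f_0}\log Z_v\ge-2\log(2^{-1/2}+e^{-3})>\tfrac12.$$
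By (8), each such node contributes at least $1/2$ to the cumulative risk at $f_0$ or at $f_j$. So (C) gives
$$\#\{v:\Delta_v>C_1(\log n)/n\}\lesssim n^{q/(q+2)}(\log n)^{-4}.$$
Taking $n$ equal to a large multiple of $k2^k$ gives (10).

*Step 3. Approximating the ratios.* Let
$$S_k=\{1,\dots,k\}\cup\{v:\max_j\Delta_v^j>2^{-k}\}.$$
By (10) and the bound on the dimensions,
$$D_{S_k}\lesssim2^ke_k^2,\qquad\sum_{v\notin S_k}\Delta_v^j\lesssim\sum_{i>k}e_i^2\lesssim e_k^2.$$
Set $u_k^j=\pi_{S_k}f_j/\pi_{S_k}f_0$, $T_k=S_{k+1}\setminus S_k$ and $\tau_k=e_kk^{1/2+1/q}$. By (7), for $i\in\{0,j\}$,
$$\int f_i\Big(\sqrt{\pi_{T_k}f_*/\pi_{T_k}f_i}-1\Big)^2\le\sum_{v\in T_k}\Delta_v^j\lesssim e_k^2.$$
As $\sum_ke_k^2/\tau_k^2<\infty$ and $f_i>0$ a.e., the Borel–Cantelli lemma shows that $\pi_{T_k}f_*/\pi_{T_k}f_i=1+O(\tau_k)$ almost everywhere. Dividing the two relations gives $u^j_{k+1}/u^j_k=1+O(\tau_k)$. Hence $u_k^j$ converges almost everywhere, with increments $O(\tau_k)$. By (5) its limit is $f_j/f_0$. Finally,
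$$\tau_k(1+D_{S_{k+1}})^{1/q}\lesssim k^{\frac12+\frac1q}\,2^{k/q}e_k^{1+2/q}=k^{-1-2/q}.$$
Thus (6) holds, and Proposition 3 concludes the proof. $\square$

### 3.3 Proof of Proposition 2

**Lemma 1.** *Let $p_1,p_2$ be densities, and let $p_3,p_4\ge0$ have integrals at most $1$. If $p_1p_2=p_3p_4$, then $h(p_1,p_3)\le2h(p_1,p_2)$.*

*Proof.* We have $\|\sqrt{p_3}-\sqrt{p_4}\|_2^2\le2-2\int\sqrt{p_3p_4}=h^2(p_1,p_2)$. At each point, $(p_1p_2)^{1/4}$ lies between $\sqrt{p_1}$ and $\sqrt{p_2}$, and also between $\sqrt{p_3}$ and $\sqrt{p_4}$. Hence
$$|\sqrt{p_1}-\sqrt{p_3}|\le|\sqrt{p_1}-\sqrt{p_2}|+|\sqrt{p_3}-\sqrt{p_4}|.\qquad\square$$

*Step 1. Convexity.* Resampling $\theta_S$ turns $f_\theta$ into the density $f_\theta g'_S/g_S$, where $g'_S$ is an independent copy of $g_S$. By Fatou's lemma, the set of $g\geq0$ with $\int f_\theta g/g_S\le1$ is closed in $L^1(m)$. For almost every $\theta$ it therefore contains $K_S$, and hence the convex hull of $K_S$.

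Let $c$ belong to this convex hull. Lemma 1, applied to $mc$, $f_\theta$, $mg_S$ and $f_\theta c/g_S$, gives
$$h(mc,mg_S)\le2h(mc,f_\theta).$$
By full support, the right-hand side is arbitrarily small with positive probability. So $c\in K_S$, and $K_S$ is convex.

*Step 2. Linear structure.* The Hausdorff dimension of a convex set equals that of its affine hull. Thus $K_v$ is closed and bounded in an affine space of dimension $D_v$, hence compact. The mean $Eg_v=1$ lies in the relative interior of $K_v$, since otherwise a proper supporting hyperplane would carry the law of $g_v$. For $e\in E_v$ and small $t$, both functions $1\pm te$ belong to $K_v$. It follows that $e$ is bounded and $\int me=0$.

All norms on $E_v$ are equivalent, so multiplication is Lipschitz from $\prod_{v\in S}K_v$ to $L^1(m)$. Its image is therefore $K_S$, which has dimension at most $D_S$. Every $g\in K_S$ satisfies $\int mg=1$. Taking $g=(1+te)(1+te')$, with $e\in E_v$ and $e'\in E_w$, shows that $E_v\perp E_w$.

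The convex set $K_S$ contains each $K_v$, $v\in S$. Its affine hull thus contains $1+\bigoplus_{v\in S}E_v$, and the two coincide by a dimension count. For the above $g$, this gives $ee'\in E_v+E_w$. Parts (i) and (ii) are proved.

*Step 3. Factorisation.* Let $\mathcal D_0$ be the set of densities $m\prod_vg_v$, where the $g_v\in K_v$ are positive a.e. and all but finitely many equal $1$. By (3) and full support, $\mathcal D_0$ is dense in the set of all densities. Let $f,f'\in\mathcal D_0$ have factors $g_v,g_v'$. Exchanging their factors in $S$ and applying Lemma 1, we get
$$\int f\Big(\sqrt{g'_S/g_S}-1\Big)^2\le4h^2(f,f').\tag{13}$$

Let $f\in\mathcal D$, and take $f^k\in\mathcal D_0$ converging to $f$, with factors $g_v^k$. Since $f>0$ a.e., (13) shows that $\log g_v^k$ is Cauchy in measure. Its limit does not depend on the choices made. Denote it by $\log\pi_vf$. Then $\pi_vf>0$ a.e., and $\pi_vf\in K_v$ by compactness. On $\mathcal D_0$ the map $\pi_v$ returns the $v$-th factor, and $\pi_vf_\theta=g_v$ by (3).

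For $g\in K_S$ we have $\int f^kg/g_S^k=1$, so Fatou's lemma gives (4). It also extends (13) to all $f,f'\in\mathcal D$, with $g_S=\pi_Sf$ and $g'_S=\pi_Sf'$. Hence $\pi_v$ is continuous for convergence in measure, and so for uniform convergence, by compactness of $K_v$.

Finally, let $f'\in\mathcal D_0$. For large $k$ we have $m\pi_{S_k}f'=f'$, so
$$\int f\Big(\sqrt{f'/(m\pi_{S_k}f)}-1\Big)^2\le4h^2(f,f').$$
Also $\int f(\sqrt{f'/f}-1)^2=h^2(f,f')$. As $h(f,f')$ can be made arbitrarily small, (5) follows. $\square$

### 3.4 Proof of Proposition 3

*Step 1. Choice of a reference density.* Full support gives approximation in $L^1$, whereas we need it in a Hilbert space. We show that there is $p\in\mathcal D$ such that

- each $\gamma_v:=\pi_vp$ lies in the relative interior of $K_v$;
- $\bigcup_SV_S/\gamma_S$ is dense in $L^2(p)$.

Note that a relative interior point of $K_v$ is a proper convex combination of $1$ and an element of $K_v$. It is therefore bounded away from $0$.

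Fix $N$, a proper dyadic subcube $A$ and a rational $\eta>0$. Let $\mathcal O$ be the set of $f\in\mathcal D$ for which there are $S\supset\{1,\dots,N\}$ and $e\in V_S$ such that $\pi_vf$ is relatively interior for all $v\in S$, and
$$\int f\,(e/\pi_Sf-1_A)^2<\eta.$$
By continuity of the $\pi_v$, the set $\mathcal O$ is open.

To see that it is dense, take $f\in\mathcal D$, $a=\int_Af$ and $0<\delta<\eta/2$. By density of $\mathcal D_0$, there are $S\supset\{1,\dots,N\}$ and $g^1,g^2\in K_S$ with
$$\|a\,mg^1-f1_A\|_1<\delta,\qquad\|(1-a)\,mg^2-f1_{A^c}\|_1<\delta.$$
After mixing them with $1$, we may assume $g^1,g^2$ bounded away from $0$. Let $g=ag^1+(1-a)g^2\in K_S$ and $e=ag^1$. Then $\|mg-f\|_1<2\delta$ and $0\le e/g\le1$, so
$$\int mg\,(e/g-1_A)^2\le\int_{A^c}a\,mg^1+\int_A(1-a)\,mg^2<2\delta.$$
Replace each factor $g_v$ of $g$ by $(1-t)g_v+t$, with $t>0$ small. The factors become relatively interior and both strict inequalities are preserved. This gives an element of $\mathcal O$ within $2\delta$ of $f$.

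The space $\mathcal D$ is a Baire space. Indeed, in the complete space of all densities it is the intersection of the open sets $\{f:\mathrm{Leb}(f=0)<1/k\}$. Any $p$ in the intersection of the countably many sets $\mathcal O$ has the two required properties.

*Step 2. An orthogonal decomposition.* Let $F_v=E_v/\gamma_v$. Take $\phi\in F_v$ and $\phi'\in F_w$ with $v\ne w$. By (4),
$$\int p\,(1+s\phi)(1+t\phi')\le1$$
for all small $s,t$ of either sign. Hence the $F_v$ are orthogonal in $L^2(p)$ to each other and to the constants.

By Proposition 2(ii) and multilinearity, any product with one factor in each $\mathbb R+E_v$, $v\in S$, lies in $V_S$. So $V_S/\gamma_S$ contains the constants, the spaces $F_v$ and the products $F_vF_w$, for distinct $v,w\in S$. Comparing dimensions,
$$V_S/\gamma_S=\mathbb R\oplus\bigoplus_{v\in S}F_v,\qquad F_vF_w\subset F_v+F_w\quad(v\ne w).\tag{14}$$

*Step 3. Commutators.* We now work in the complex space $L^2(p)$, and identify a bounded function with the associated multiplication operator. Let $Q_v$ be the orthogonal projection onto $F_v$, and $P_N$ the one onto $\mathbb C\oplus F_1\oplus\dots\oplus F_N$. By Step 1, $P_N\to I$ strongly.

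Let $\phi\in F_v$ be real. By (14),
$$(I-P_N)\phi P_N=\begin{cases}(I-P_N)\phi\, Q_v,&N\ge v,\\ Q_v\phi P_N,&N<v.\end{cases}$$
This operator has rank at most $D_v$ and tends to $0$ in norm. The commutator $[\phi,P_N]$ is this operator minus its adjoint.

Put $r(\phi)=\sup_N\operatorname{rank}[\phi,P_N]$, and let $\mathcal R$ be the set of bounded $\phi$ with $r(\phi)<\infty$ and $\|[\phi,P_N]\|\to0$. We use the identities
$$[\phi\psi,P]=\phi[\psi,P]+[\phi,P]\psi,\qquad[\phi^{-1},P]=-\phi^{-1}[\phi,P]\phi^{-1}.$$
They show that $\mathcal R$ is an algebra, that $r$ is subadditive under sums and products, and that $1/\phi\in\mathcal R$ with $r(1/\phi)=r(\phi)$ if $\phi\in\mathcal R$ has a bounded inverse. Let $a,b\in V_S$, with $b$ bounded away from $0$. Writing $a/b=(a/\gamma_S)/(b/\gamma_S)$, we deduce from (14) that
$$a/b\in\mathcal R,\qquad r(a/b)\le4D_S.\tag{15}$$

*Step 4. Truncation.* Add to $b_k$ a positive constant so small that $u_k$ changes by at most $\min(\tau_{k-1},\tau_k)$ outside a set of measure $2^{-k}$, where $\tau_0=1$. By the Borel–Cantelli lemma, the hypothesis and the limit $u=\lim u_k$ are unchanged. We may therefore assume that each $b_k$ is bounded away from $0$. By (15), $w_k^j:=u_{k+1}^j-u_k^j$ belongs to $\mathcal R$ and $r(w_k^j)\le8D_{S_{k+1}}$.

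For a compact operator $B$ with singular values $s_i(B)$, define the unitarily invariant norm
$$\|B\|_*=\sum_{i\ge1}i^{-1+1/q}s_i(B).$$
It satisfies $\|B\|\le\|B\|_*\le q(\operatorname{rank}B)^{1/q}\|B\|$.

Let $\chi\in C_c^\infty(\mathbb R)$ be real, with $\chi(t)=t$ on $[-1,1]$. As a function of $z=(t-\mathrm i)/(t+\mathrm i)$ it is smooth on the unit circle. So $\chi(t)=\sum_{l\in\mathbb Z}c_lz^l$ with $\sum|l||c_l|<\infty$. Fix an integer $M\ge1$ and set
$$\tilde w_k^j=M\tau_k\,\chi\Big(\frac{w_k^j}{M\tau_k}\Big)=M\tau_k\sum_lc_lU^l,\qquad U=U_k^j=1-\frac{2\mathrm iM\tau_k}{w_k^j+\mathrm iM\tau_k}.$$
The function $U$ has modulus one, belongs to $\mathcal R$, and $r(U)=r(w_k^j)$. Since $\|[U^l,P_N]\|_*\le|l|\,\|[U,P_N]\|_*$,
$$\|[\tilde w_k^j,P_N]\|_*\le CM\tau_kD_{S_{k+1}}^{1/q}\,\|[U_k^j,P_N]\|.$$
The last norm is at most $2$ and tends to $0$ as $N\to\infty$. The series $\tilde u=u_1+\sum_{k\geq1}\tilde w_k$ converges uniformly. By (6) and dominated convergence, $\|[\tilde u^j,P_N]\|_*\to0$ for each $j$. Lemma 2 in Section 4.5 shows that $\tilde u$ is singular.

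Finally, $u=\tilde u$ on the set where $|w_k^j|\le M\tau_k$ for all $j,k$. The union of these sets over $M$ has full measure, so $u$ is singular. $\square$

## 4 Appendix: remaining proofs

### 4.1 Proof of Corollary 1

If $f_0\ge c>0$ and $\|f-f_0\|_\infty\le c/2$, then
$$KL(f_0,f)\le\int(f-f_0)^2/f\le2\|f-f_0\|_\infty^2/c.$$
It therefore suffices to show that (A) fails with $q=d$.

If the support is not full, some $L^1$-ball around a strictly positive polynomial density has prior mass zero, and (A) fails at that density.

Suppose the support is full. Positive affine densities with affinely independent slopes $a^0,\dots,a^d$ form a basis of the affine functions. Their ratio map is a nondegenerate projective transformation, hence not singular. By Theorem 1, the slopes at which (A) holds lie in one hyperplane. For $d=1$, the ratio of two distinct strictly positive Lipschitz densities is Lipschitz and nonconstant. It is not singular, so (A) cannot hold at both. $\square$

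### 4.2 Proof of Theorem 2

Some $E_v$ contains a function that is not constant on $O$. Otherwise, by (3), all draws would be proportional to $m$ on $O$, contrary to full support. Fix such a $v$, and obtain $\theta'$ from $\theta$ by resampling $\theta_v$. The ratio $f_{\theta'}/f_\theta=g_v'/g_v$ is singular, by Proposition 3 applied to a constant sequence.

Let $\Lambda$ be the event in the statement. If $\theta$ and $\theta'$ both belong to $\Lambda$, this ratio is Lipschitz on $O$, hence constant there. Given $g_v$, this confines $g'_v$ to a proper affine subspace of $1+E_v$, by the choice of $v$. Such a subspace has probability less than $1$, so $\Pi[\Lambda]<1$.

If $g_v$ has an absolutely continuous law, the subspace has probability $0$. Then $E\big(\Pi[\Lambda\mid\theta_w,w\ne v]^2\big)=0$, so $\Pi[\Lambda]=0$. To conclude, note that a density in $\mathcal D$ that is Lipschitz on a ball is bounded away from $0$ on a smaller ball with rational centre and radius. $\square$

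### 4.3 Proof of Theorem 3

(i) Let $\psi_v$ span $E_v$ and put $A_v=\{\psi_v\ne0\}$. By Proposition 2, for $v\ne w$ there are reals $a,b$ with
$$\psi_v\psi_w=a\psi_v+b\psi_w.\tag{16}$$
There are three cases.

- If $a=b=0$, then $A_v$ and $A_w$ are disjoint.
- If $a\ne0=b$, then $\psi_w=a$ on $A_v$, so $A_v\subset A_w$. The inclusion is strict because $\int m\psi_w=0$. The case $b\neq0=a$ is symmetric.
- If $ab\ne0$, then $A_v=A_w$, and $a/\psi_w+b/\psi_v=1$ on this set.

Thus the sets $A_v$ are pairwise disjoint or nested. For each such set $A$, choose a node $w$ with $A_w=A$ and let $\xi_A=1/\psi_w$ on $A$. By the second case, $\xi_A$ is constant on the strictly smaller sets. By the third, every $\psi_v$ can be normalised so that
$$\psi_v=1_{A_v}/(\xi_{A_v}-\lambda_v).\tag{17}$$
The $\psi_v$ are bounded, centred and linearly independent, so the pairs $(A_v,\lambda_v)$ form an elliptic system. Write $g_v=1+(\lambda_v-t_v)\psi_v$. Then $g_v\ge0$ means $t_v\in\bar J_v$, and $Eg_v=1$ means $Et_v=\lambda_v$. Formula (1) is (3).

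(ii) The functions (17) satisfy relations of the form (16). This is immediate when $A_v\ne A_w$, and follows from partial fractions when $A_v=A_w$. By induction, any nonempty product of distinct $\psi_v$ is a linear combination of them, and so has mean zero under $m$. Hence, with $g_v=1+(\lambda_v-t_v)\psi_v$, each $mg_S$ is a density.

Condition (2) reads $\sum_vE\|g_v-1\|_\infty<\infty$. So almost surely $\prod_vg_v$ converges uniformly to a positive limit, and $f\in\mathcal D$. The partial products are dominated by the integrable variable $\prod_v(1+\|g_v-1\|_\infty)$. Therefore $E[f\mid t_v,v\in S]=mg_S$, which is conjugacy.

(iii) The law $\mu$ of $\xi$ is carried by a Cantor set $\mathcal C$. At level $l$, this set is covered by $2^l$ intervals of length $10^{-l}$ and mass $2^{-l}$. For a finite signed measure $\nu$ on $\mathcal C$, let $G_\nu(z)=\int d\nu(y)/(y-z)$.

On each bounded gap, $G_\mu$ has a positive derivative and increases from $-\infty$ to $+\infty$. It has there one simple zero $\lambda_v$. It has no other zero in $\mathbb C\setminus\mathcal C$, because its imaginary part is nonzero off the real line and it has constant sign on each unbounded gap.

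We claim that $1$ and the functions $1/(y-\lambda_v)$ span a dense subspace of $C(\mathcal C)$. Suppose that $\nu$ annihilates them. Then $F=G_\nu/G_\mu$ is holomorphic off $\mathcal C$ and vanishes at infinity. Around each level-$l$ interval $I$, draw the concentric circle of radius $10^{-l}$.

On this circle, $I$ contributes at least $\frac23 5^l$ in modulus to $G_\mu$, since $\operatorname{Re}(1-w)^{-1}\ge2/3$ for $|w|\le1/2$. The part of $\mathcal C$ that separates from $I$ at level $j\le l$ has mass $2^{-j}$, and its distance to the circle is at least $7.5\cdot10^{-j}$. These parts contribute at most $\sum_{j\le l}5^j/7.5\le5^l/6$. So on the circles
$$|G_\mu|\ge5^l/2,\qquad|G_\nu|\le2\cdot10^l\|\nu\|,\qquad|F|\le4\cdot2^l\|\nu\|.$$
The circles bound disjoint discs and have total length $2\pi5^{-l}$. Cauchy's formula gives $F(z)=O((2/5)^l)$ for each $z\notin\mathcal C$. Hence $G_\nu=0$, so $\nu=0$, and the claim follows.

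Any positive dyadic histogram density is a continuous function of $\xi$. It is therefore a uniform limit of densities $R\circ\xi$, where
$$R(y)=1+\sum_{v\in S}\frac{c_v}{y-\lambda_v}=\frac{P(y)}{\prod_{v\in S}(y-\lambda_v)}$$
is positive on $\mathcal C$ and $P$ is monic of degree $|S|$. For $v\in S$, the denominator has opposite signs at the two ends of $J_v$, so $P$ has a root $t_v^*\in J_v$. Thus $R\circ\xi$ is of the form (1), with $t_v^*=\lambda_v$ for $v\notin S$.

By (2), for large $N$ the product $\prod_{v>N}g_v$ is uniformly close to $1$ with probability at least $1/2$. Independently, $t_1,\dots,t_N$ are arbitrarily close to $t^*_1,\dots,t^*_N$ with positive probability. So $R\circ\xi$ is in the support, which is therefore full. $\square$

### 4.4 Proof of Proposition 1

Use the dyadic tree, and take as the $l$-th node the vector $(Y_{lk})_{0\le k<2^l}$ of all splitting proportions of level $l\ge0$. With probability $1-2^{-l-1}$, let all of them equal $1/2$. Otherwise draw $j$ uniformly in $\{0,\dots,l\}$ and put $\operatorname{logit}Y_{lk}=W_l(k2^{-l})$. Here $W_l$ is a polynomial of degree $\lfloor\alpha\rfloor$ on each dyadic interval of length $2^{-j}$. Its coefficients, in the variable rescaled to $[0,1)$, are independent standard normal.

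Almost surely only finitely many levels are nontrivial, so the draws are positive histograms. The likelihood factorises over the levels, and node $l$ has dimension at most $2^l$. The choice $j=l$ shows that the support is full.

Extend $f_0$ to a positive $\alpha$-Hölder function on $[0,2]$ and let $a_l(x)=\int_0^{1/2}f_0(x+2^{-l}u)\,du$. The logit of the true splitting proportion at $(l,k)$ is $2^{-l}s_l(k2^{-l})$, where
$$s_l(x)=-\int_0^{1/2}(\log a_l)'(x+2^{-l}w)\,dw.$$
The functions $s_l$ have uniformly bounded $(\alpha-1)$-Hölder norms.

Take $2^J\asymp n^{1/(2\alpha+1)}$, $\eta=2^{-J\alpha}$ and $L=\lceil J\alpha\rceil$. For $l\le L$ choose $j=\min(l,J)$. Piecewise Taylor polynomials, whose coefficients are bounded, reproduce the true logits exactly when $l\le J$, and within $C2^{-l}2^{-J(\alpha-1)}$ when $l>J$. These errors sum to $O(\eta)$.

Require that these values of $j$ be drawn, that all coefficients be within $\eta/L$ of their targets, and that all levels beyond $L$ be trivial. This event has probability at least $\exp(-C2^J\log^2n)$. On it $\|\log(f/f_0)\|_\infty\lesssim\eta$, so $KL(f_0,f)\lesssim\eta^2$. Since $2^J\asymp n\eta^2$, the result follows. $\square$

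### 4.5 The commutator obstruction

The following lemma is known. It is a form of the Kato–Rosenblum theorem for $q=1$, and is due to Voiculescu [26] in general. For completeness we give the argument by singular integrals, as in [8].

**Lemma 2.** *Let $p\in\mathcal D$, let $u:[0,1]^d\to\mathbb R^q$ be bounded, and let $P_N\to I$ strongly be finite-rank orthogonal projections on $L^2(p)$. If $\|[u^j,P_N]\|_*\to0$ for all $j$, then $u$ is singular.*

*Proof.* Suppose that the law of $u$ under $p$ has a nonzero absolutely continuous part, with density $\rho$. Choose a bounded Borel set $B\subset\{\rho>0\}$ of positive Lebesgue measure that is null for the singular part. Then $W\phi=(1_B\phi/\sqrt\rho)\circ u$ defines an isometry $W:L^2(B)\to L^2(p)$, with $u^jW=Wy_j$.

Let $T_j$ be the operator on $L^2(B)$ with kernel $(y_j-z_j)/|y-z|^2$. Then $\sum_j[y_j,T_j]$ is the operator with kernel $1$. For $q=1$, $T_1$ is a multiple of the Hilbert transform restricted to $B$, hence bounded.

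For $q\ge2$, multiply $y_j/|y|^2$ by a smooth cut-off equal to $1$ on $B-B$. This exhibits $T_j$ as a compression of a convolution operator on a large torus, with Fourier coefficients $O((1+|l|)^{1-q})$, $l\in\mathbb Z^q$. Hence $s_i(T_j)\lesssim i^{-1+1/q}$. In both cases von Neumann's trace inequality gives, for $\tilde T_j=WT_jW^*$ and any finite-rank $A$,
$$|\operatorname{tr}(A\tilde T_j)|\lesssim\|A\|_*.$$

With $\zeta=W1_B\ne0$, we have $\sum_j[u^j,\tilde T_j]=\langle\cdot,\zeta\rangle\zeta$. Therefore
$$\|P_N\zeta\|^2=\sum_j\operatorname{tr}\big(P_N[u^j,\tilde T_j]\big)=\sum_j\operatorname{tr}\big([P_N,u^j]\tilde T_j\big)\to0.$$
This contradicts $P_N\zeta\to\zeta$. $\square$
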